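\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cH}{\mathcal H}
\newcommand{\X}{\mathcal X}
\newcommand{\cR}{\mathcal R}
\newcommand{\F}{\mathbb F}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\QC}{\mathrm{QC}}
\newcommand{\tin}{\mathsf{in}}
\newcommand{\tadd}{\mathsf{add}}
\newcommand{\tout}{\mathsf{out}}
\DeclareMathOperator*{\E}{\mathbf E}

\title{The Exact Trade-off for Active Learning with Region Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A region query asks whether all examples of a pool that fall in a given region
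carry a given label. Kontonis, Ma and Tzamos (COLT 2024) showed that, for a
hypothesis class of VC dimension $d$, regions from a family of VC dimension $6d$
suffice to label any pool of $n$ examples with $O(d\log n)$ queries, whereas
families of VC dimension $(d-2)/3$ may need polynomially many queries.

We determine this trade-off for every $d\ge3$. The threshold is exactly $2d+1$.
With query families of VC dimension $D$, the minimax number of queries is
$\Theta(d\log(2n/d))$ if $D\ge 2d+1$, and $\Theta(n/D+d\log(2n/d))$ if $D\le2d$.
The lower bound uses structural Ramsey theory. A separate geometric argument shows
that the factor $2$ is necessary even for families designed after the pool is
known: VC dimension $2d-9$ can still force polynomially many queries.

We also answer their question about labelers who evaluate queries on a superset
of the pool. In that model there is no threshold. For all $d\ge2$ and $D\ge1$ the
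minimax number of queries is $\Theta(n/D+d\log(2n/d))$.
\end{abstract}

\section{Introduction}

In pool-based active learning, a learner holds $n$ unlabeled examples and tries to
recover their labels with few questions. Questions about single labels are often
too weak for this purpose: halfspaces in the plane already require $\Omega(n)$ of
them \cite{Das04}. Questions about arbitrary subsets of the pool give an
exponential saving, but describing such a subset may be as expensive as sending
the pool.

\paragraph{Active Learning with Region Queries}
Kontonis, Ma and Tzamos \cite{KMT24a} proposed a model between these extremes. The
learner asks about regions taken from a family that is fixed in advance, and the
VC dimension of that family measures how complicated the questions are.

\begin{definition}[Region queries \cite{KMT24a}]
Let $\cH$ be a class of binary hypotheses on a domain $\X$. A \emph{query family}
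$Q$ is a set of pairs $(T,z)$ with $T\subseteq\X$ and $z\in\{\pm1\}$, and $\VC(Q)$
is the VC dimension of its regions $T$. The learner receives a finite pool
$S\subseteq\X$. The labeler holds a target $h^*\in\cH$ and a \emph{labeling domain}
$L$ with $S\subseteq L\subseteq\X$. It answers $(T,z)$ with $1$ if $h^*$ equals $z$
throughout $T\cap L$, and with $0$ otherwise.\footnote{In \cite{KMT24a} the answer
is arbitrary when $T\cap L=\emptyset$. Our learners never ask such a query, so all
our results hold under either convention.}
\end{definition}

A possibly randomized learner has \emph{cost} $K$ on $S$ if it makes at most $K$
queries and, for every target, labels all of $S$ correctly with probability at
least $2/3$. For $L=S$ and $\VC(\cH)=d$, the main result of \cite{KMT24a} is that
cost $O(d\log n)$ is achievable with $\VC(Q)\le6d$, and that for some classes
$\VC(Q)\le(d-2)/3$ forces cost $\tilde\Omega(\sqrt n/d)$. This leaves a factor of
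$18$ in the dimension and a quadratic gap in the number of queries.

\paragraph{Example: Sparse Sets}
Let $\cH$ consist of the hypotheses with at most $d$ positive examples. The direct
way to check a guess is to ask about its positive set and about its negative set.
Together these regions shatter $2d+1$ points, since each subset of $2d+1$ points
has at most $d$ elements or omits at most $d$. For this class the direct way is
very wasteful, because binary search with intervals has cost $O(d\log n)$ and uses
VC dimension $2$. In general, about $n^d$ regions are enough for any one pool, so
counting regions gives no reason to go much beyond dimension $d$.

\emph{What is the least VC dimension of a query family that guarantees logarithmic
cost, and how large does the cost become below that dimension?}

\subsection{Our Results}

\paragraph{The Exact Threshold}
The number $2d+1$ from the example turns out to be the answer. The upper bound is a
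short refinement of the algorithm of \cite{KMT24a}. We write $\cH_S$ for the set of
labelings that $\cH$ induces on $S$.

\begin{theorem}\label{th:upper}
Let $\VC(\cH)=d$. There are deterministic learners with the following guarantees
on every pool $S$ of $n$ examples.
\begin{enumerate}
\item[(a)] For $L=S$: at most $2+2\log_{3/2}|\cH_S|$ queries, from a family of VC
dimension at most $2d+1$ that depends only on $\cH$.
\item[(b)] For any $D\ge1$ and any unknown $L\supseteq S$: at most
$2\lceil n/D\rceil+2\log_{3/2}|\cH_S|$ queries, from the family of regions with at
most $D$ points, whose VC dimension is at most $D$.
\end{enumerate}
\end{theorem}

Our main theorem says that lowering the dimension in part (a) by one can make the
cost linear. No family is then better, up to a constant factor, than the one that
lists $D$ examples at a time.

\begin{theorem}\label{th:lower}
For every $d\ge3$ there is a class $\cH$ of VC dimension $d$ on a countable domain
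with the following property. For every $1\le D\le2d$, every query family $Q$ with
$\VC(Q)\le D$ and every $n$, there is a pool $S$ of $n$ examples on which every
learner using $Q$ has cost at least $\lfloor n/2\rfloor/(3D)$, even when $L=S$.
\end{theorem}

\paragraph{Pools That Are Known in Advance}
In Theorem~\ref{th:lower} the pool is chosen after the query family, as the model
prescribes. The lower bound of \cite{KMT24a} has the additional feature that one
pool defeats all families. With this order of quantifiers we still find the
threshold up to an additive constant.

\begin{theorem}\label{th:fixed}
For every $d\ge6$ there is $c_d>0$ such that the following holds for all
sufficiently large $n$. There is a class of VC dimension at most $d$ on a domain
$\X$ of $n$ examples such that, for $L=S=\X$, every learner using any family $Q$
with $\VC(Q)\le2d-9$ has cost at least $n^{c_d}$.
\end{theorem}

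Our exponent is $c_d=2^{-O(d)}$. The gain over \cite{KMT24a} in this theorem is
therefore in the range of dimensions, and not in the exponent.

\paragraph{Larger Labeling Domains}
For unions of intervals, boxes and halfspaces, \cite{KMT24a} obtain logarithmic
cost even for an unknown $L\supseteq S$, and they ask whether this extends to
general classes. It does not, whatever finite VC dimension is allowed for the
queries, and even if $L$ is known.

\begin{theorem}\label{th:domain}
There is a class of VC dimension $2$ on a countable domain $\X$ with the following
property. For every $D\ge1$, every $Q$ with $\VC(Q)\le D$ and every $n$, there is a
pool of $n$ examples on which every learner using $Q$ has cost at least $n/(5D)$
when $L=\X$.
\end{theorem}

Let $\QC(d,D,n)$ be the least $K$ such that every class of VC dimension at most $d$
has a query family of VC dimension at most $D$ and a learner of cost $K$ on all
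pools of size $n$, when $L=S$. Define $\QC^{\supseteq}(d,D,n)$ in the same way for
learners that must succeed for every $L\supseteq S$.

\begin{corollary}\label{cor:minimax}
Let $n\ge d$ and $D\ge1$. With absolute implied constants,
\begin{align*}
\QC(d,D,n)&=\begin{cases}
\Theta\big(d\log(2n/d)\big)& \text{if } D\ge 2d+1,\\
\Theta\big(n/D+d\log(2n/d)\big)& \text{if } D\le 2d,
\end{cases} &&\text{for } d\ge3,\\
\QC^{\supseteq}(d,D,n)&=\Theta\big(n/D+d\log(2n/d)\big) &&\text{for } d\ge2.
\end{align*}
\end{corollary}

\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c|c|c}
&\multicolumn{2}{c|}{\cite{KMT24a}}&\multicolumn{2}{c}{\textbf{This paper}}\\
\textbf{Setting}&$D=\VC(Q)$&Cost&$D=\VC(Q)$&Cost\\ \hline\hline
$L=S$, upper bound&$6d$&$O(d\log n)$&$2d+1$&$O(d\log(2n/d))$\\ \hline
$L=S$, lower bound&$\le(d-2)/3$&$\tilde\Omega(\sqrt n/d)$&$\le2d$&$\Omega(n/D)$\\ \hline
$L=S$, pool known in advance&$\le(d-2)/3$&$\tilde\Omega(\sqrt n/d)$&$\le2d-9$&$\ge n^{c_d}$\\ \hline
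$L\supseteq S$&large&open&any&$\Omega(n/D)$
\end{tabular}
\caption{Bounds for worst-case classes of VC dimension $d$ and pools of size $n$.}
\end{table}

\subsection{Connection with Other Models and Related Work}

\paragraph{Enriched Queries}
Region queries are related to the subset and disjointness queries of exact learning
\cite{Ang88} and to class-conditional queries \cite{BH12}. Comparison queries
\cite{KLMZ17} are another way around the lower bounds for label queries, and
\cite{KMT24b} study a query language for halfspaces with noisy labels. For the
trade-off considered here, the bounds of \cite{KMT24a} are the best earlier ones
that we know. We reuse two of their ideas: searching along prefixes of an ordered
pool, and hiding a single flipped label. The second is the usual star argument of
active learning \cite{Das04,HY15}.

\paragraph{Ramsey Theory and Disambiguation}
A useful region is constrained on the pool and unconstrained elsewhere. Designing a
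query family thus resembles completing a partial concept class while keeping its VC
dimension small. Alon, Hanneke, Holzman and Moran \cite{AHHM21} showed that such a
completion can be impossible, and Bourneuf, Kiladjian and Thomass\'e \cite{BKT26}
give Ramsey-theoretic obstructions. In our problem a solution of finite dimension
always exists, and the issue is its exact dimension. Our tool is the extension of
the Ne\v set\v ril--R\"odl theorem \cite{NR77} to structures with partial functions,
due to Evans, Hubi\v cka and Ne\v set\v ril \cite{EHN21}. Using a Ramsey property to
make arbitrary choices consistent is a standard method; see \cite{BP21}.

\paragraph{Packing and Communication}
The proof of Theorem~\ref{th:fixed} groups points by Haussler's packing lemma
\cite{Hau95}, as is done in regularity lemmas for bounded VC dimension
\cite{FPS19}. The proof of Theorem~\ref{th:domain} is an asymmetric communication
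argument in the style of the richness method \cite{MNSW98}.

\paragraph{Organization of the Paper}
Section~\ref{sec:threshold} explains the ideas behind
Theorems~\ref{th:upper}--\ref{th:fixed}, and Section~\ref{sec:domain} does the same
for Theorem~\ref{th:domain}. Appendix~\ref{app:prelim} states the results that we
quote. Appendices~\ref{app:threshold} and~\ref{app:domain} contain the full proofs.

\section{The Threshold for General Hypothesis Classes}\label{sec:threshold}

\subsection{Construction of a Query Family of Dimension $2d+1$}

Order the domain linearly. The learner of \cite{KMT24a} repeatedly tests whether the
target agrees with some hypothesis on an initial segment of the pool. Its regions
can be taken to be positive or negative sets of hypotheses, cut off at a point. The
cut does not increase the VC dimension. Indeed, on a shattered set, the patterns
that contain the last point are unaffected by the cut, and the remaining patterns
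are their complements. Hence the dimension is at most that of $\cH$ together with
its complements, which is at most $2d+1$. For part (b) we run a weighted version of
the same search on groups of $D$ examples. See Appendix~\ref{app:upper}.

\subsection{Lower Bound for Query Families of Dimension $2d$}

We build a class for which the wasteful regions of our example cannot be avoided.
The domain is covered by \emph{blocks}. A block has members, which it labels
positive, and addable points, which it labels negative. Its hypotheses flip at most
one of these labels. A condition on how blocks overlap keeps the VC dimension at
$d$. The pool alternates between members and addable points of one block, so a fast
learner needs a region with many members and no addable point of the pool, and also
a region of the opposite kind.

The difficulty is that these regions are arbitrary outside the pool. We remove this
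freedom in three steps. First, Ramsey theory lets us assume that the regions are
chosen consistently across isomorphic configurations. Second, we show that between
some two consecutive pool points a region must continue to separate members from
addable points. Third, we show that there it must treat points outside the block
just as it treats addable points. A failure of the second or third step would
produce a shattered set. Locally, then, the two regions are the positive set of the
block and its complement. We finish by taking $2d+1$ points and passing a separate
block through each subset of size at most $d$. The regions of these blocks shatter
the points. See Appendix~\ref{app:lower}.

\subsection{Lower Bound for a Fixed Pool}

The Ramsey argument needs a domain far larger than the pool, so
Theorem~\ref{th:fixed} requires another method. We use hyperplanes in $\F_q^t$ with
at most one flipped label. A fast learner covers each hyperplane, and its
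complement, by few regions. If these regions have bounded VC dimension, then on each
line most points have many neighbors from which they are rarely separated. We choose
a random point $x_0$ and $2t$ such neighbors on independent random lines through it.
A hyperplane through $x_0$ and at most $t-1$ neighbors gives a region containing
exactly those neighbors. A hyperplane through at most $t$ neighbors that misses
$x_0$ gives a region omitting exactly those neighbors. So $2t$ points are shattered,
while a Sylvester--Gallai theorem bounds the VC dimension of the class by $t+4$. See
Appendix~\ref{app:fixed}.

\section{Learning with a Larger Labeling Domain}\label{sec:domain}

When $L=\X$, an answer does not depend on the pool, so the labeler learns about the
pool only through the regions it receives. Let the target be a line in $\F_q^2$,
with $q$ very large. A region from a family of VC dimension $D$ carries about
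$2D\log q$ bits, enough to name $O(D)$ points. We show that, for a random pool, each
transcript of $K$ queries makes it noticeably less likely that the line passes
through $x$ for at most $2DK$ pool points $x$. Unless $K=\Omega(n/D)$, the learner
therefore cannot distinguish a line that misses the pool from a line through a random
pool point. See Appendix~\ref{app:domain}.

\section{Conclusion and Future Directions}

For $d\ge3$, query families of VC dimension $2d+1$ attain the information-theoretic
cost for every class, while smaller dimension can force linear cost. The assumption
that the labeler evaluates queries on the pool cannot be dropped.

Our construction needs $d\ge3$ to bound the VC dimension of the class.
\emph{What is the threshold for $d=2$?} For a pool known in advance we leave an
additive gap, and our exponent decays with $d$. \emph{Is the threshold again $2d+1$,
and can the exponent be an absolute constant?} Finally, real halfspaces admit
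logarithmic cost for every labeling domain, and lines over finite fields do not.
\emph{Which property of a class decides between these behaviors?}

\begin{thebibliography}{MNSW98}\small
\bibitem[AHHM21]{AHHM21} N.~Alon, S.~Hanneke, R.~Holzman and S.~Moran. A theory of
PAC learnability of partial concept classes. \emph{FOCS}, 2021.
\bibitem[Ang88]{Ang88} D.~Angluin. Queries and concept learning. \emph{Machine
Learning} 2, 1988.
\bibitem[Ass83]{Ass83} P.~Assouad. Densit\'e et dimension. \emph{Ann. Inst.
Fourier} 33, 1983.
\bibitem[BH12]{BH12} M.-F.~Balcan and S.~Hanneke. Robust interactive learning.
\emph{COLT}, 2012.
\bibitem[BKT26]{BKT26} R.~Bourneuf, A.~Kiladjian and S.~Thomass\'e. Ramsey
obstructions to disambiguation. arXiv:2609.16359, 2026.
\bibitem[BP21]{BP21} M.~Bodirsky and M.~Pinsker. Canonical functions: a proof via
topological dynamics. \emph{Contrib. Discrete Math.} 16, 2021.
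\bibitem[Das04]{Das04} S.~Dasgupta. Analysis of a greedy active learning strategy.
\emph{NIPS}, 2004.
\bibitem[EHN21]{EHN21} D.~M.~Evans, J.~Hubi\v cka and J.~Ne\v set\v ril. Ramsey
properties and extending partial automorphisms for classes of finite structures.
\emph{Fund. Math.} 253, 2021. arXiv:1705.02379.
\bibitem[FPS19]{FPS19} J.~Fox, J.~Pach and A.~Suk. Erd\H os--Hajnal conjecture for
graphs with bounded VC-dimension. \emph{Discrete Comput. Geom.} 61, 2019.
\bibitem[Hau95]{Hau95} D.~Haussler. Sphere packing numbers for subsets of the Boolean
$n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory A} 69,
1995.
\bibitem[HY15]{HY15} S.~Hanneke and L.~Yang. Minimax analysis of active learning.
\emph{JMLR} 16, 2015.
\bibitem[Kel86]{Kel86} L.~M.~Kelly. A resolution of the Sylvester--Gallai problem of
J.-P.~Serre. \emph{Discrete Comput. Geom.} 1, 1986.
\bibitem[KLMZ17]{KLMZ17} D.~M.~Kane, S.~Lovett, S.~Moran and J.~Zhang. Active
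classification with comparison queries. \emph{FOCS}, 2017.
\bibitem[KMT24a]{KMT24a} V.~Kontonis, M.~Ma and C.~Tzamos. Active learning with simple
questions. \emph{COLT}, 2024. arXiv:2405.07937.
\bibitem[KMT24b]{KMT24b} V.~Kontonis, M.~Ma and C.~Tzamos. Active classification with
few queries under misspecification. \emph{NeurIPS}, 2024.
\bibitem[KMT93]{KMT93} S.~R.~Kulkarni, S.~K.~Mitter and J.~N.~Tsitsiklis. Active
learning using arbitrary binary valued queries. \emph{Machine Learning} 11, 1993.
\bibitem[Mar02]{Mar02} D.~Marker. \emph{Model Theory: An Introduction}. Springer, 2002.
\bibitem[MNSW98]{MNSW98} P.~B.~Miltersen, N.~Nisan, S.~Safra and A.~Wigderson. On data
structures and asymmetric communication complexity. \emph{JCSS} 57, 1998.
\bibitem[NR77]{NR77} J.~Ne\v set\v ril and V.~R\"odl. Partitions of finite relational
and set systems. \emph{J. Combin. Theory A} 22, 1977.
\bibitem[Sau72]{Sau72} N.~Sauer. On the density of families of sets. \emph{J. Combin.
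Theory A} 13, 1972.
\end{thebibliography}

\appendix

\section{Notation and Preliminaries}\label{app:prelim}

We identify a hypothesis with its set of positive examples. The \emph{trace} of $T$
on $Y$ is $T\cap Y$. If $Y$ is listed as $y_1,\dots,y_m$ (in increasing order, when
there is an order), the \emph{pattern} of $T$ on $Y$ is $\{i:y_i\in T\}\subseteq[m]$.

\paragraph{Facts on VC Dimension}
Let $\cR$ be a set family of VC dimension at most $v\ge1$.
\begin{enumerate}
\item[(i)] On $n$ points, $\cR$ has at most $\sum_{i\le v}\binom ni\le(n+1)^v$ traces
\cite{Sau72}. For $n\ge v$ the sum is at most $(3n/v)^v$.
\item[(ii)] The dual family, which has a set $\{T\in\cR:x\in T\}$ for each point $x$,
has VC dimension less than $2^{v+1}$ \cite{Ass83}.
\item[(iii)] For any probability measure $\mu$, a subfamily of $\cR$ in which
$\mu(T\triangle T')>\eta$ for all distinct $T,T'$ has size $O_v(\eta^{-v})$
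\cite{Hau95}.
\end{enumerate}

\paragraph{Ramsey Classes}
Consider finite structures in a language of relations and partial functions. A
\emph{substructure} is the structure induced on a subset closed under the functions,
and a \emph{copy} of $A$ is a substructure isomorphic to $A$. A \emph{free amalgam}
glues two structures along a common substructure and adds no further related tuples
or function values. A \emph{free amalgamation class} is closed under isomorphisms,
substructures and free amalgams, including disjoint unions. An \emph{ordered member}
is a member equipped with an arbitrary linear order, which copies must respect.

\begin{theorem}[{\cite[Theorem 1.3]{EHN21}}]\label{th:ramsey}
Let $A$ and $B$ be ordered members of a free amalgamation class, and let $r\ge1$.
There is an ordered member $C$ such that, for every $r$-coloring of the copies of $A$
in $C$, some copy of $B$ in $C$ has all its copies of $A$ in one color.
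\end{theorem}

Applying the theorem repeatedly gives the same conclusion for finitely many
structures $A$ at once. An isomorphism between ordered structures is unique, so
copies of $A$ correspond to embeddings of $A$.

\paragraph{Sylvester--Gallai Configurations}
Call a finite list of vectors an \emph{SG list} if, for any two linearly independent
vectors $v,v'$ in it, it contains a vector $av+bv'$ with $ab\ne0$. By Kelly's theorem
\cite{Kel86}, an SG list over $\mathbb C$ spans a vector space of dimension at most
$3$. For lists of a fixed length $s$ this is a first-order statement about the field.
By the Lefschetz principle \cite[Section 2.2]{Mar02} it holds over $\overline{\F}_q$,
and hence over $\F_q$, for all primes $q\ge q_0(s)$.

\section{Missing Details in Section~\ref{sec:threshold}}\label{app:threshold}

\subsection{Proof of Theorem~\ref{th:upper}}\label{app:upper}

We begin with a weighted form of the search in \cite{KMT24a}.

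\begin{lemma}\label{lm:search}
Let $V$ be a set of binary strings of equal length, with positive weights $w$. An
unknown $v^*\in V$ can be identified with at most $1+\log_{3/2}(w(V)/w(v^*))$ tests of
the form ``is $u$ a prefix of $v^*$?'', where each $u$ is a prefix of a member of $V$.
\end{lemma}

\begin{proof}
Suppose at least two candidates remain, of total weight $\omega$. Start with the empty
prefix and keep appending the symbol that retains more weight. Stop when the
candidates with the current prefix $u$ weigh at most $2\omega/3$, or when $u$ is a full
string. Test $u$ and discard the candidates that contradict the answer.

If the weight of $u$ is at most $2\omega/3$, it also exceeds $\omega/3$, so either
answer leaves weight at most $2\omega/3$. Otherwise $u$ is a full string, and the test
either ends the search or leaves weight below $\omega/3$. Thus each test but the last
multiplies the weight by at most $2/3$, and the weight never falls below $w(v^*)$.
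\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
(a) Fix a linear order on $\X$ and let
$\mathcal G=\cH\cup\{\X\setminus h:h\in\cH\}$. The regions of $Q$ are the sets
$\{x\in g:x\le b\}$ with $g\in\mathcal G$ and $b\in\X$. Apply Lemma~\ref{lm:search} to
$\cH_S$ with unit weights. To test whether $h^*$ agrees with $h$ on the pool up to
$b$, ask $(\{x\in h:x\le b\},+1)$ and $(\{x\notin h:x\le b\},-1)$, skipping a region
that misses $S$. This gives the stated number of queries.

Suppose $Q$ shatters a finite set $Y$ with largest point $y$. A region containing $y$
has $b\ge y$, so every subset of $Y$ containing $y$ is a trace of $\mathcal G$. As
$\mathcal G$ is closed under complements, it shatters $Y$. By Fact (i), $\mathcal G$
has at most $2\sum_{i\le d}\binom{2d+2}{i}<2^{2d+2}$ traces on $2d+2$ points. Hence
$\VC(Q)\le\VC(\mathcal G)\le2d+1$.

(b) Split $S$ into $\lceil n/D\rceil$ groups of at most $D$ examples. Let $V_i$ be the
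set of labelings in $\cH_S$ that agree with $h^*$ on the first $i$ groups. To label
group $i$, apply Lemma~\ref{lm:search} to the restrictions of $V_{i-1}$ to the group,
each weighted by its number of extensions in $V_{i-1}$. This takes at most
$1+\log_{3/2}(|V_{i-1}|/|V_i|)$ tests. A test needs at most two queries whose regions
are nonempty subsets of the group, so the answers do not depend on $L$. The sum over
$i$ telescopes.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

We first record the star argument. Let $L=S$ and fix $h\in\cH$. A region $T$ is
\emph{pure} if $h$ is constant on $T\cap S$. A query \emph{detects} $x\in S$ if its
answers for the targets $h$ and $h\triangle\{x\}$ differ.

\begin{lemma}\label{lm:star}
A query either detects at most one point, or has a pure region containing all the
points it detects. If $x\in S$ and $h\triangle\{x\}\in\cH$, then a learner with success
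probability $2/3$, run on the target $h$, makes a query that detects $x$ with
probability at least $1/3$.
\end{lemma}

\begin{proof}
If $(T,z)$ has answer $1$ under $h$, then $T$ is pure and only its points can be
detected. If the answer is $0$, a detected point must be the only point of $T\cap S$
with label $-z$. Now run the learner on $h$ and on $h\triangle\{x\}$ with the same
coins. With probability at least $1/3$ both runs are correct. Their outputs then
differ, and the first query on which the answers differ detects $x$.
\end{proof}

\paragraph{The Hypothesis Class}
Fix $d\ge3$.

\begin{definition}[Templates]
A \emph{template} is a finite linearly ordered graph $W$ in which each vertex has one
of the types $\tin$, $\tadd$, $\tout$, and no $d+1$ vertices of type $\tin$ form a
clique. Write $W^\tau$ for the vertices of type $\tau$, and let
$W^0=W^{\tin}\cup W^{\tadd}$. The \emph{concepts} of $W$ are $W^{\tin}$ and the sets
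$W^{\tin}\triangle\{x\}$ for $x\in W^0$. A \emph{key} is a subset of a concept that
either has exactly $d$ elements or consists of two non-adjacent vertices.
\end{definition}

\begin{definition}[Systems]
Let $W$ be a template with $W^0\neq\emptyset$. A \emph{$W$-system} is a finite graph
$F$ together with a set of \emph{blocks}. Each block is an isomorphism $e$ from the
graph on $W^0$ onto an induced subgraph of $F$. For all blocks $e,e'$ and keys $Z,Z'$
we require that
\begin{equation}\label{eq:key}
e(Z)=e'(Z')\quad\Longrightarrow\quad e=e'.
\end{equation}
\end{definition}

The vertices of a system have no types, so a vertex may play different roles in
different blocks. Let $\X$ be the disjoint union of all $W$-systems for all templates
$W$, taken up to isomorphism. We call these systems the \emph{components} of $\X$. Let
$\cH$ consist of the sets $e(C)$, where $e$ is a block of a component and $C$ is a
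concept of its template.

\begin{lemma}\label{lm:vc}
$\VC(\cH)\le d$.
\end{lemma}

\begin{proof}
Suppose that $Y$ is shattered and $|Y|=d+1$. Then $Y\subseteq e(C)$ for some block $e$
and concept $C$. Let $Z\subseteq Y$ be a $d$-set or a non-adjacent pair. If a
hypothesis $e'(C')$ contains $Z$, then it comes from the same component, and the
preimages of $Z$ under $e$ and $e'$ are keys. So $e'=e$ by \eqref{eq:key}.

Suppose some $y\in Y$ is not in $e(W^{\tin})$. The only hypothesis of $e$ containing
$y$ is $e(C)$, which contains all of $Y$. So no $d$-subset of $Y$ containing $y$ is a
trace, a contradiction. Hence $Y\subseteq e(W^{\tin})$, and so $Y$ contains a
non-adjacent pair $Z$. Every hypothesis of $e$ contains at least $d\ge3$ points of $Y$.
Thus $Z$ is not a trace, again a contradiction.
\end{proof}

Templates are the ordered members of a free amalgamation class of relational
structures, because a clique in a free amalgam lies in one of the two factors. We need
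the corresponding fact for systems. Call a set $A$ of vertices of a $W$-system
\emph{closed} if $e(Z)\subseteq A$ implies $e(W^0)\subseteq A$, for all blocks $e$ and
keys $Z$. A closed set, with its induced graph and the blocks whose images it contains,
is a \emph{subsystem}. An \emph{embedding} is an isomorphism onto a subsystem. Between
ordered systems, embeddings must also be increasing.

\begin{lemma}\label{lm:amalgam}
For each $W$, the $W$-systems can be encoded as a free amalgamation class in which the
substructures are exactly the subsystems.
\end{lemma}

\begin{proof}
Use the edge relation and a relation of arity $|W^0|$ that lists the blocks. For each
key $Z=\{z_1<\dots<z_s\}$ and each $w\in W^0\setminus Z$, add the partial function that
sends $(e(z_1),\dots,e(z_s))$ to $e(w)$ for every block $e$ and is undefined elsewhere.
It is well defined by \eqref{eq:key}. A set is closed under these functions exactly
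when it is closed in the sense above, and the induced structure then encodes the
subsystem.

Let $F_1$ and $F_2$ meet in a common subsystem $F_0$. Their free amalgam has the edges
and blocks of $F_1$ and $F_2$ and no others, so each block is still an isomorphism onto
an induced subgraph. Suppose that $e(Z)=e'(Z')$ for blocks $e$ of $F_1$ and $e'$ of
$F_2$. This set lies in $F_0$, which is closed in $F_1$. So $e$ is a block of $F_0$ and
hence of $F_2$, and \eqref{eq:key} in $F_2$ gives $e=e'$. The amalgam is therefore a
$W$-system.
\end{proof}

\paragraph{Regions Between the Points of the Pool}
Fix $Q$ with $\VC(Q)\le D$, where $1\le D\le2d$, and fix $n\ge2$. Put $m=D+1$ and
$p=\lfloor n/2\rfloor$. Let $P$ be the edgeless template
\[
u_1<v_1<u_2<v_2<\dots<u_p<v_p,
\]
where the $u_i$ have type $\tin$ and the $v_i$ have type $\tadd$. For a copy $P'$ of
$P$ and $\sigma\in\{\tin,\tadd\}$, say that a set $T$ \emph{serves} $(P',\sigma)$ if
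$T\cap P'$ has at least $m$ vertices and all of them have type $\sigma$.

\begin{lemma}\label{lm:local}
For every template $B$ there is a template $\Phi(B)$, containing copies of $B$ and $P$,
with the following property. Let $\{\sigma,\sigma'\}=\{\tin,\tadd\}$. Let $\cR$ be a
family of subsets of $\Phi(B)$ of VC dimension at most $D$ such that, for every copy
$P'$ of $P$, some member of $\cR$ serves $(P',\sigma)$. Then there are a copy of $B$
and a set $T\in\cR$ such that, within this copy, $T$ contains all vertices of type
$\sigma$, none of type $\sigma'$, and either all or none of type $\tout$.
\end{lemma}

\begin{proof}
Let $P_{i,\tau}$ be $P$ with an isolated vertex of type $\tau$ inserted between $u_i$
and $v_i$. Let $P[B]$ be $P$ with a copy $B_i$ of $B$ inserted between $u_i$ and $v_i$
for each $i$, with no further edges. Obtain $\Phi(B)$ from Theorem~\ref{th:ramsey} with
target $P[B]$ and $2^{2^m}$ colors, simultaneously for all $P_{i,\tau}$ and all edgeless
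templates on $m$ vertices. (A template occurring in several roles is treated once for
each role.)

For each copy $P'$ choose $T(P')\in\cR$ serving $(P',\sigma)$. Color a copy
$P'\cup\{x\}$ of $P_{i,\tau}$ according to whether $x\in T(P')$. Color each edgeless
$m$-set by the set of patterns that $\cR$ induces on it. Pass to a copy of $P[B]$ that
is homogeneous for all these colorings, and let $T=T(P)$ in this copy. For each $i$ and
$\tau$, the set $T$ contains all or none of $B_i^\tau$.

Choose $m$ indices $i$ for which $T$ contains the vertex of type $\sigma$ in
$\{u_i,v_i\}$. If one of them has $B_i^\sigma\subseteq T$ and
$B_i^{\sigma'}\cap T=\emptyset$, we are done. Otherwise, for each of these indices, the
interval $[u_i,v_i]$ contains two vertices of the same type of which exactly one is in
$T$. One of the two lies in $B_i$, and the other is $u_i$ or $v_i$. Selecting one vertex
from each of these $m$ pairs gives $2^m$ copies of a single edgeless template, and $T$
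has a different pattern on each. By homogeneity, $\cR$ induces the same set of patterns
on all of them. So $\cR$ shatters $m=D+1$ points, a contradiction.
\end{proof}

Let $U$ be a disjoint union of all templates on $m$ vertices, and set
\[
W=\Phi(\Phi(U)).
\]
From now on, ``system'' means $W$-system. Let $J$ be the finite set of pairs
$(P',\sigma)$, where $P'$ is a copy of $P$ in $W$ and $\sigma\in\{\tin,\tadd\}$. We will
refute the following assumption.
\begin{quote}
$(*)$ For every block $e$ of every component of $\X$ with template $W$, and every
$j\in J$, there is a region $T_j(e)$ of $Q$ such that $e^{-1}(T_j(e))$ serves $j$.
\end{quote}

\paragraph{Choosing the Regions Consistently}

\begin{lemma}\label{lm:canon}
Assume $(*)$. One can assign to every ordered system $F$ a family $\cR_F$ of subsets of
$F$, and to every block $e$ of $F$ and $j\in J$ a set $T_j(F,e)\in\cR_F$, so that:
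\begin{enumerate}
\item[(1)] $\VC(\cR_F)\le D$, and $e^{-1}(T_j(F,e))$ serves $j$;
\item[(2)] every embedding $\phi:F\to F'$ of ordered systems satisfies
\[
\cR_F=\{\phi^{-1}(T):T\in\cR_{F'}\},\qquad
T_j(F,e)=\phi^{-1}\big(T_j(F',\phi\circ e)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
First consider the ordered systems with at most $s$ vertices. There are finitely many
up to isomorphism; let $B_s$ be their disjoint union. Any ordered system $C$, with its
order forgotten, can be identified with a component of $\X$. Having fixed such an
identification, define the \emph{profile} of an embedding $\beta:F\to C$ to consist of
\[
\{\beta^{-1}(T):T\text{ a region of }Q\}\qquad\text{and}\qquad
\big(\beta^{-1}(T_j(\beta\circ e))\big)_{e,j},
\]
where $e$ ranges over the blocks of $F$ and $j$ over $J$. The number of possible
profiles is bounded independently of $C$. By Lemma~\ref{lm:amalgam} and
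Theorem~\ref{th:ramsey}, some $C$ contains a copy of $B_s$ such that, for each $F$ with
at most $s$ vertices, all embeddings of $F$ into this copy have the same profile. Assign
that profile to $F$. Property (1) follows from $\VC(Q)\le D$ and $(*)$. Property (2)
holds because, if $\beta$ embeds $F'$ into the copy, then $\beta\circ\phi$ embeds $F$
into it.

For each $s$, the valid assignments on systems with at most $s$ vertices thus form a
finite nonempty set, and each restricts to a valid assignment for $s-1$. K\"onig's lemma
gives an assignment for all sizes.
\end{proof}

Fix such an assignment. Regard $W^0$ and $W$ as ordered systems whose only block is the
inclusion $\iota$ of $W^0$. Then $W^0$ is a subsystem of $W$. Put
$R_j=T_j(W,\iota)\in\cR_W$. Let $I_m$ be the ordered system with $m$ vertices, no edges
and no blocks. By (1), $\cR_{I_m}$ misses some pattern. By (2), one and the same pattern
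is missed by $\cR_F$ on every copy of $I_m$ in every ordered system $F$.

The next lemma shows that, outside a block, membership in its regions depends only on
position in the order. The map $\psi$ in it need not have a closed image, and the final
step relies on this.

\begin{lemma}\label{lm:outside}
Let $F$ be an ordered system. Let $\psi:W\to F$ be a strictly increasing map whose
restriction $e$ to $W^0$ is an embedding of ordered systems. Then
$\psi^{-1}(T_j(F,e))=R_j$ for all $j\in J$.
\end{lemma}

\begin{proof}
On $W^0$ both sides equal $T_j(W^0,\iota)$, by (2). Suppose that they differ at
$w\in W^{\tout}$, and identify $e(W^0)$ with $W^0$. Name the pairs $(W,w)$ and
$(F,\psi(w))$ as $(F_0,y_0)$ and $(F_1,y_1)$, in such a way that
\[
y_0\notin T_j(F_0,\iota),\qquad y_1\in T_j(F_1,\iota).
\]
Both systems have $W^0$ as a subsystem. The vertices $y_0,y_1$ lie outside $W^0$, in the
same gap of its order, where the two unbounded gaps are included.

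Given $\pi\subseteq[m]$, form the free amalgam $G$ over $W^0$ of $m$ factors. The $i$th
factor is a copy of $F_1$ if $i\in\pi$, and of $F_0$ otherwise. In each gap of $W^0$,
list the vertices of the first factor, then those of the second, and so on. Each factor
is then an ordered subsystem of $G$. Let $Y$ consist of the copies of $y_0$ or $y_1$,
one from each factor. They appear in the order of the factors and span no edge. Each
block of $G$ lies in one factor, so it meets $Y$ in at most one vertex. Keys and blocks
have at least two vertices, so $Y$ is closed and is a copy of $I_m$. Applying (2) to the
factors shows that $T_j(G,\iota)$ has pattern $\pi$ on $Y$. As $\pi$ was arbitrary, no
pattern is missed, a contradiction.
\end{proof}

\paragraph{A Shattered Set}

\begin{lemma}\label{lm:false}
Assumption $(*)$ is false.
\end{lemma}

\begin{proof}
Assume $(*)$. The family $\{R_j:j\in J\}$ has VC dimension at most $D$, and $R_j$ serves
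$j$. Apply Lemma~\ref{lm:local} to this family in $W$ with $\sigma=\tin$. Then apply it
to the traces of the family on the resulting copy of $\Phi(U)$, with $\sigma=\tadd$. We
obtain a copy of $U$ in $W$, again called $U$, and $a,b\in J$ such that
\[
R_a\cap U\in\{U^{\tin},\ U^{\tin}\cup U^{\tout}\},\qquad
R_b\cap U\in\{U^{\tadd},\ U^{\tadd}\cup U^{\tout}\}.
\]

Suppose that $R_a$ or $R_b$ contains one of $U^{\tadd},U^{\tout}$ and misses the other.
The template $U$ contains an edgeless $m$-set with any prescribed sequence of types from
$\{\tadd,\tout\}$. Such a set contains no key, because a concept has at most one vertex
outside $W^{\tin}$. It does not contain $W^0$ either, so it is a copy of $I_m$ in the
system $W$. The region in question realizes all $2^m$ patterns on these copies, which is
impossible. Therefore
\begin{equation}\label{eq:forced}
R_a\cap U=U^{\tin},\qquad R_b\cap U=U\setminus U^{\tin}.
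\end{equation}

For each $\pi\subseteq[m]$ with $|\pi|\le d$, choose an $m$-clique $Y_\pi$ in $U$ whose
$i$th vertex has type $\tin$ for $i\in\pi$ and type $\tout$ otherwise. Such a clique is
a template because $|\pi|\le d$, so it does occur in $U$. Take one copy of the graph $W$
for each $\pi$, and glue these copies by identifying the $i$th vertex of $Y_\pi$ in the
copy indexed by $\pi$ with a common vertex $y_i$. Call the resulting graph $F$, let
$Y=\{y_1<\dots<y_m\}$, and let $\psi_\pi:W\to F$ be the natural maps. Order $F$ by
listing the copies one after another in each gap of $Y$. Each $\psi_\pi$ is then
increasing and is an isomorphism onto an induced subgraph.

Let the blocks of $F$ be the restrictions $e_\pi$ of the maps $\psi_\pi$ to $W^0$. For
$\pi\ne\pi'$,
\[
e_\pi(W^0)\cap e_{\pi'}(W^0)=\{y_i:i\in\pi\cap\pi'\}.
\]
This is a clique with fewer than $d$ vertices. It contains no image of a key, and no
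image of $W^0$, since $W^0$ is not a clique. Hence \eqref{eq:key} holds, and each
$e_\pi(W^0)$ is closed and contains no other block. So $F$ is an ordered system and
every $e_\pi$ is an embedding.

By Lemma~\ref{lm:outside} and \eqref{eq:forced}, the sets $T_a(F,e_\pi)$ and
$T_b(F,e_\pi)$ have patterns $\pi$ and $[m]\setminus\pi$ on $Y$. Since $m\le2d+1$, every
subset of $[m]$ has one of these two forms. Thus $\cR_F$ shatters $Y$, contradicting (1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We may assume $n\ge2$. By Lemma~\ref{lm:false} there are a block $e$ in $\X$ and
$(P',\sigma)\in J$ such that $e^{-1}(T)$ serves $(P',\sigma)$ for no region $T$ of $Q$.
Let $S=e(P')$, with one arbitrary further point if $n$ is odd, and let $h=e(W^{\tin})$.
Let $S_\sigma$ be the image of the $p$ vertices of type $\sigma$ in $P'$. Then
$h\triangle\{x\}\in\cH$ for all $x\in S_\sigma$.

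A pure region with $m$ points of $S_\sigma$ would contain no point of
$e(P')\setminus S_\sigma$, so its preimage would serve $(P',\sigma)$. Hence a pure region
contains at most $D$ points of $S_\sigma$. By Lemma~\ref{lm:star}, each query detects at
most $D$ points of $S_\sigma$, while a run on $h$ detects at least $p/3$ of them in
expectation. The cost is therefore at least $p/(3D)$.

Finally, $\VC(\cH)\le d$ by Lemma~\ref{lm:vc}. Equality holds, since otherwise
Theorem~\ref{th:upper}(a) would give logarithmic cost with a family of dimension at most
$2d-1$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:fixed}}\label{app:fixed}

Let $t=d-4\ge2$ and let $q$ be a prime. In this subsection $t$ is fixed and $q\to\infty$.
Lines and hyperplanes are affine. Let
\[
\cH=\{B\triangle A:\ B\text{ a hyperplane of }\F_q^t,\ A\subseteq\F_q^t,\ |A|\le1\}.
\]

\begin{lemma}\label{lm:sg}
For all large primes $q$, $\VC(\cH)\le t+4$.
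\end{lemma}

\begin{proof}
Suppose that $Y$ is shattered and $|Y|=t+5$. The restrictions of affine functions to $Y$
form a subspace $C\subseteq\F_q^Y$ of dimension at most $t+1$. Let $v_y$ be the image in
$\F_q^Y/C$ of the unit vector at $y$. These vectors span a space of dimension at least
$4$. A hyperplane $B=f^{-1}(0)$ gives the relation $\sum_yf(y)v_y=0$, whose support is
$Y\setminus B$.

Let $v_y,v_{y'}$ be independent, and choose $B\triangle A$ with trace
$Y\setminus\{y,y'\}$. The support $Y\setminus B$ differs from $\{y,y'\}$ in at most one
element. So it is nonempty, and by independence it is not contained in $\{y,y'\}$. It is
thus of the form $\{y,y',y''\}$, which gives $v_{y''}=av_y+bv_{y'}$ with $ab\ne0$. We have
found an SG list of length $t+5$ and dimension at least $4$. For large $q$ there is none.
\end{proof}

\begin{lemma}\label{lm:mix}
Let $y_1,\dots,y_t$ be independent samples from a distribution $\nu$ on $\F_q^t$ with
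$\max_y\nu(y)\le q^{1/2-t}$. Choose a hyperplane containing them by any rule. Its
distribution is within $o(1)$ of uniform in total variation, uniformly in $\nu$.
\end{lemma}

\begin{proof}
Let $\delta(B)$ be the probability that the samples are affinely dependent and all lie in
$B$. Then $B$ is chosen with probability at least $\nu(B)^t-\delta(B)$.

Now let $B$ be uniform. It contains $j$ given affinely independent points, $1\le j\le t$,
with probability $(q^{t+1-j}-1)/(q^{t+1}-q)\le q^{-j}$, with equality for $j=1$. So
$q\nu(B)$ has mean $1$ and variance at most $q\sum_y\nu(y)^2\le q^{-1/2}$.

If the samples span a flat of dimension $j-1$ with $j<t$, then $t-j$ of them lie in the
span of the other $j$. That span has at most $q^{t-2}$ points, so its mass is at most
$q^{-3/2}$. Consequently
\[
\E_B\big[q^t\delta(B)\big]\le\sum_{j=1}^{t-1}\binom tj q^{-3(t-j)/2}\,q^{t-j}=O(q^{-1/2}).
\]
By the inequalities of Chebyshev and Markov, all but an $o(1)$ fraction of the hyperplanes
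are chosen with probability at least $(1-o(1))q^{-t}$. There are at least $q^t$
hyperplanes, so the claim follows.
\end{proof}

\begin{lemma}\label{lm:cover}
Let $\epsilon=4^{-t}/8$, let $q$ be large and let $k\le q^\epsilon$. Suppose that for each
hyperplane $B$ we are given sets $T_{B,1},\dots,T_{B,k}$, each contained in $B$ or disjoint
from $B$, that cover all but at most $k$ points of $\F_q^t$. Then the family of all these
sets shatters $2t$ points.
\end{lemma}

\begin{proof}
Suppose its VC dimension is less than $2t$. Say that $B$ \emph{covers} $x$ if some
$T_{B,i}$ contains $x$, and that $B$ \emph{splits} $x,y$ if some $T_{B,i}$ contains exactly
one of them.

\emph{Cells on a line.} For a line $\ell$, let $\mu_\ell$ be the average of the uniform
distribution on all hyperplanes and the uniform distribution on hyperplanes containing
$\ell$. For $x,y\in\ell$, let $\rho(x,y)$ be the probability that $T_{B,i}$ contains
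exactly one of them, where $B\sim\mu_\ell$ and $i$ is uniform in $[k]$. By Facts (ii) and
(iii), a maximal subset of $\ell$ with pairwise distances above $q^{-2\epsilon}/2$ has
$O(q^{2\epsilon4^t})=O(q^{1/4})$ points. So $\ell$ can be partitioned into $O(q^{1/4})$
cells of $\rho$-diameter at most $q^{-2\epsilon}$. Under each of the two uniform
distributions, points $x,y$ of the same cell satisfy
\begin{equation}\label{eq:split}
\Pr_B[B\text{ splits }x,y]\le2k\rho(x,y)\le2q^{-\epsilon}.
\end{equation}
For $x\in\ell$, let $N(x,\ell)$ be the set of other points in the cell of $x$, provided
there are at least $\sqrt q$ of them. Otherwise let $N(x,\ell)=\ell\setminus\{x\}$. The
second case applies to $O(q^{3/4})$ points of $\ell$.

\emph{The random points.} Choose $x_0$ uniformly in $\F_q^t$. Given $x_0$, draw independent
pairs $(\ell_i,x_i)$ for $1\le i\le3t$, where $\ell_i$ is a uniform line through $x_0$ and
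$x_i$ is uniform in $N(x_0,\ell_i)$. Given $\ell_i$, the point $x_0$ is uniform on it, so
$x_0$ and $x_i$ share a cell of $\ell_i$ with probability $1-o(1)$. At least $q^{t-1}$
lines pass through $x_0$. Hence, given $x_0$, the distribution of $x_i$ satisfies the
hypothesis of Lemma~\ref{lm:mix}. We show that each $\pi\subseteq[2t]$ is the pattern of
one of our sets on $x_1,\dots,x_{2t}$ with probability $1-o(1)$.

\emph{Patterns with $|\pi|\le t-1$.} Choose $B$ uniformly among the hyperplanes that contain
$x_0$ and all $\ell_i$ with $i\in\pi$. The joint distribution of $x_0$, these lines and $B$
is invariant under the affine group. Thus $x_0$ is uniform in $B$ given $B$, and $B$ covers
$x_0$ with probability at least $1-k/q^{t-1}$. Likewise, for $i\in\pi$ and given
$(x_0,\ell_i)$, the hyperplane $B$ is uniform among those containing $\ell_i$, and it is
conditionally independent of $x_i$. By \eqref{eq:split} it splits $x_0,x_i$ with probability
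$o(1)$. For $i\notin\pi$, the line $\ell_i$ is independent of $B$ given $x_0$ and lies in
$B$ with probability at most $1/q$. If it does not lie in $B$, then $x_i\notin B$. So, with
probability $1-o(1)$, one of the sets given for $B$ contains $x_0$, is therefore contained
in $B$, and has pattern $\pi$.

\emph{Patterns with $|\pi|\ge t$.} Extend $[2t]\setminus\pi$ to a set $Z$ of exactly $t$
indices by adding indices above $2t$. Choose $B$ through the points $x_i$, $i\in Z$, by a
fixed rule. Consider the event that $x_0\notin B$, that $B$ covers $x_0$, and that $B$ splits
no pair $x_0,x_i$ with $i\in\pi$. This event depends only on $B$, $x_0$ and
$(x_i)_{i\in\pi}$. Given $x_0$, the hyperplane $B$ is independent of $(x_i)_{i\in\pi}$. By
Lemma~\ref{lm:mix}, replacing it with an independent uniform hyperplane changes the
probability of the event by $o(1)$. After this replacement, \eqref{eq:split} bounds the
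failure probability by $1/q+k/q^t+2t(2q^{-\epsilon}+o(1))=o(1)$. On the event, one of the
sets given for $B$ contains $x_0$ and all $x_i$ with $i\in\pi$. It is disjoint from $B$, so
it omits all $x_i$ with $i\in Z$ and has pattern $\pi$.

By a union bound, all $4^t$ patterns occur together with positive probability. The points
$x_1,\dots,x_{2t}$ are then distinct and shattered, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
By Bertrand's postulate there is a prime $q$ with $n^{1/t}/3\le q\le n^{1/t}$. Let $\X$ be
$\F_q^t$ together with $n-q^t$ points that are always negative. By Lemma~\ref{lm:sg},
$\VC(\cH)\le d$. Suppose a learner has cost $K$ with $\VC(Q)\le2d-9=2t-1$, and let
$r=\lceil3t\ln q\rceil$ and $k=rK$.

Fix a hyperplane $B$ and run the learner $r$ times independently on the target $B$. By
Lemma~\ref{lm:star}, a given point of $\F_q^t$ is never detected with probability at most
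$(2/3)^r<q^{-t}$. So some list of at most $k$ queries detects all of $\F_q^t$. By the same
lemma, the pure regions in this list cover all but at most $k$ of these points. If
$k\le q^\epsilon$, the traces of these regions on $\F_q^t$, repeated if necessary, satisfy
the hypothesis of Lemma~\ref{lm:cover}. This contradicts $\VC(Q)<2t$. Hence
$K>q^\epsilon/r\ge n^{\epsilon/(2t)}$ for large $n$, and we take $c_d=\epsilon/(2t)$.
\end{proof}

\section{Missing Details in Section~\ref{sec:domain}}\label{app:domain}

\subsection{Proof of Theorem~\ref{th:domain}}

Let $\X$ be the disjoint union of the planes $\F_q^2$ over all primes $q$, and let $\cH$
consist of the lines in these planes. Two points of a plane are shattered, and two distinct
lines share at most one point, so $\VC(\cH)=2$. Let $L=\X$. Fix $Q$ with $\VC(Q)\le D$, a
pool size $n$, and the largest integer $K<n/(5D)$. Put $\eta=2^{-K}/20$. Implied constants
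below may depend on $D$ and $n$, but not on $q$.

A \emph{transcript set} is the set of lines of $\F_q^2$ that give prescribed answers to some
list of at most $K$ queries from $Q$. For such a set $C$, let $\alpha(C)$ be the fraction of
all $q(q+1)$ lines that belong to $C$. Let $\alpha_x(C)$ be the corresponding fraction of the
$q+1$ lines through $x$. Call $x$ \emph{bad} for $C$ if $\alpha_x(C)<\alpha(C)-\eta$.

\begin{lemma}\label{lm:pool}
For all large primes $q$ there is a set $S\subseteq\F_q^2$ of $n$ points such that every
transcript set has at most $2DK$ bad points in $S$.
\end{lemma}

\begin{proof}
View the answer to $(T,z)$ as a function of the line in $\F_q^2$. It is identically $0$ if
$z=+1$ and $T\not\subseteq\F_q^2$. Otherwise it is determined by $z$ and $T\cap\F_q^2$. By
Fact (i) there are $O(q^{2D})$ such functions, and hence $O(q^{2DK})$ transcript sets.

A uniform point $x$ lies on a given line with probability $1/q$, and on two given lines with
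probability at most $1/q^2$. So $\alpha_x(C)$ has mean $\alpha(C)$ and variance at most
$|C|/(q(q+1)^2)\le1/q$. Thus $x$ is bad for $C$ with probability at most $1/(q\eta^2)$. Draw
$n$ independent uniform points. The probability that some transcript set has $2DK+1$ bad
points among them is at most
\[
O(q^{2DK})\cdot2^n\cdot(q\eta^2)^{-(2DK+1)}=O(1/q).
\]
The probability that two of the points coincide is also $O(1/q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:domain}]
Take $q\ge20n$ large and $S$ as in Lemma~\ref{lm:pool}, and suppose that a learner has cost
$K$ on $S$. Let $p_0$ be the probability that it labels all of $S$ negative when the target
is a uniform line of $\F_q^2$. Let $p_1$ be the same probability when the target is a uniform
line through a uniform point of $S$. A uniform line meets $S$ with probability at most $n/q$.
Correctness therefore gives $p_0\ge2/3-1/20$ and $p_1\le1/3$.

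Fix the learner's coins. The lines on which it outputs the all-negative labeling form a
disjoint union of at most $2^K$ transcript sets. Each such set $C$ has at most $2DK<2n/5$ bad
points in $S$, so
\[
\frac1n\sum_{x\in S}\alpha_x(C)\ge\frac35\big(\alpha(C)-\eta\big).
\]
Summing over these sets and averaging over the coins, we obtain
\[
p_1\ge\frac35\Big(p_0-\frac1{20}\Big)\ge\frac35\Big(\frac23-\frac1{10}\Big)
=\frac{17}{50}>\frac13,
\]
a contradiction.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:minimax}}

The upper bounds follow from Theorem~\ref{th:upper} and Fact (i). The terms $\Omega(n/D)$
follow from Theorems~\ref{th:lower} and~\ref{th:domain}. The remaining term is the usual
counting bound for binary queries \cite{KMT93}. The subsets of size at most $d$ of an
$n$-point pool form a class of VC dimension $d$ with $M\ge\max\{2^d,(n/d)^d\}$ labelings. With
its coins fixed, a learner making $K$ queries has at most $2^K$ possible outputs. Its success
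probability on a uniform target is thus at most $2^K/M$, which gives
$K\ge\log_2M-1=\Omega(d\log(2n/d))$ for $d\ge2$. The larger of two lower bounds is at least
half their sum, and the corollary follows. \qed

\end{document}
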